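# The Minimax Rate of Hash-Based Estimation of Divergence Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash-based estimator of an f-divergence sends two samples of size $N$ through a hash function and keeps only the collision counts. We determine how accurate such an estimator can be, over all hash functions, all table sizes and all ways of processing the counts. For $s$-Hölder densities on $[0,1]^d$ that are bounded away from zero, the optimal mean squared error (MSE) is
$$N^{-\min\{1,\;6s/(2s+d)\}+o(1)}.$$
One table and $O(N)$ time suffice to come arbitrarily close to this exponent, and they give MSE $O(1/N)$ whenever $s>d/4$. Hashing therefore has the same threshold for the parametric rate as estimation from raw data. Below that threshold it is polynomially worse. The lower bound comes from turning collision counts into a multiparty communication protocol. For additive ensembles of $T$ tables we also bound the tradeoff between update cost and accuracy, with matching exponents for $d/12\le s\le d/4$.

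## 1 Introduction

The Kullback–Leibler (KL), Hellinger and $\alpha$-divergences are standard measures of the difference between two distributions. Estimating them from large data sets calls for methods that are both accurate and cheap.

Accuracy is well understood when the estimator has the raw samples. For smooth functionals of an $s$-Hölder density in dimension $d$, the minimax MSE is of order $N^{-1}+N^{-8s/(4s+d)}$ [2, 3, 4]. Krishnamurthy et al. [5] obtained the same threshold $s=d/4$ for a family of divergences. These results use higher-order corrections to a pilot density estimate. Simpler methods are known to reach $O(1/N)$ with about $d/2$ derivatives. They include first-order corrections [6], kernel ensembles [7] and weighted nearest neighbors [8]. Holzmann and Meister [9] need this much smoothness only of the density ratio.

Noshad and Hero [1] proposed a method that discards the geometry of the data. Both samples are hashed, and a function of the two counts in each bucket is summed over the table. A new sample changes one term of the sum. They report that a weighted ensemble of such sums has MSE $O(1/N)$ with $d/2$ derivatives, although their formal statement assumes $d$.

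Their work raises the question of how much of the divergence survives hashing. On a finite alphabet nothing need be lost, because the unlabeled counts suffice for estimating symmetric properties [10]. For densities the answer is less clear. Unlabeled counts do not say where a bucket is or which buckets are neighbors, and the higher-order estimators use exactly this information.

We answer the question up to factors $N^{o(1)}$.

* For $s>d/4$, one table gives MSE $O(1/N)$ in linear time. The estimator is that of [1], with a different hash function and a weight that depends on the bucket count.
* For $s\le d/4$, the optimal MSE exponent is $6s/(2s+d)$. No hash function, table size or amount of computation improves it.
* For $s<d/4$, an additive ensemble needs $N^{(d-4s)/(d+4s)-o(1)}$ tables to reach the raw-data rate. This many suffice for the raw-data exponent when $s\ge d/12$.

To our knowledge these are the first lower bounds that separate unlabeled collision counts, with no limit on the table size, from raw data.

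The proofs use several known ideas. The upper bound combines the bias cancellation of ensemble estimators [1, 7] with the random signs of Alon, Matias and Szegedy [11]. In the lower bound, buckets of large mass are handled by a chi-square calculation of the kind used by Acharya, Canonne and Tyagi [12]. Hashing to a limited number of buckets has also been used for distribution testing [13, 14]. Our main difficulty is the unlimited number of buckets of small mass. We split the sample into independent Poisson processes and apply an observation of Håstad and Goldmann [15] to compute the counts of these buckets with a short protocol. The discrepancy method of Babai, Nisan and Szegedy [16] then shows that the protocol cannot approximate the divergence. No theorem of [1] is used.

## 2 Hash-Based Estimation

Let $\mathcal X=[0,1]^d$. We observe independent samples $X_1,\dots,X_N\sim f_1$ and $Y_1,\dots,Y_N\sim f_2$. For $g\in C^\infty(0,\infty)$ with $g(1)=0$, the target is
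$$D=\int_{\mathcal X} g\Big(\frac{f_1}{f_2}\Big)f_2=\int_{\mathcal X}\varphi(f_1,f_2),\qquad \varphi(a,b):=b\,g(a/b).$$
The lower bounds also assume $g''(1)\ne0$. These conditions hold for the KL, squared Hellinger, $\chi^2$, Jensen–Shannon and $\alpha$-divergences.

**Definition (Smoothness class).** Fix $s>0$, $0<C_L<1<C_U$ and $C_H>1$, and put $q=\lceil s\rceil-1$. The class $\mathcal P$ consists of the pairs of densities on $\mathcal X$ with values in $[C_L,C_U]$ whose partial derivatives of order at most $q$ are bounded by $C_H$, and whose derivatives of order $q$ are $(s-q)$-Hölder with constant $C_H$. No periodicity or vanishing condition is imposed on the faces of the cube.

**Definition (Hash-based estimator).** A *hash function* is a measurable map $H:\mathcal X\times[0,1]\to\mathbb N$. A sample $x$ goes to bucket $H(x,U)$, where $U$ is a fresh uniform coin. The map $H$ may be random, but it is independent of the data. Let $N_i$ and $M_i$ count the $X$ and $Y$ samples in bucket $i$. The *profile* of the table is
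$$\Phi(a,b):=\#\{i:N_i=a,\ M_i=b\},\qquad (a,b)\neq(0,0).$$
A *hash-based estimator* is any function of $(H,\Phi)$, possibly randomized. Its best possible risk is
$$\mathcal R_N:=\inf_{H,\widehat D}\ \sup_{(f_1,f_2)\in\mathcal P}\mathbb E(\widehat D-D)^2 .$$

The buckets need not be local, and there may be infinitely many. The two-level hash estimator of [1] belongs to this class.

Fix $\widetilde g\in C_c^\infty(0,\infty)$ that equals $g$ on a neighborhood of $[C_L/C_U,\,C_U/C_L]$. Our estimator is
$$\widehat D=\frac1N\sum_{i:\,M_i>0}W(M_i)\,M_i\,\widetilde g\Big(\frac{N_i}{M_i}\Big),\tag{1}$$
where $W$ is a deterministic weight function.

**Theorem 2.1.** *There are a hash function with $o(N)$ buckets and a weight function $W$ for which (1) is computed in $O(N)$ expected time and satisfies the following, uniformly over $\mathcal P$.*

*(i) If $s>d/4$, then $\mathbb E(\widehat D-D)^2=O(1/N)$.*

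*(ii) If $s\le d/4$, then for any prescribed $\delta>0$, $\ \mathbb E(\widehat D-D)^2=O\big(N^{-6s/(2s+d)+\delta}\big)$.*

Arithmetic operations and evaluations of fixed smooth functions are counted at unit cost. The next theorem shows that the exponents cannot be improved.

**Theorem 2.2.** *Suppose $g''(1)\neq0$. For every $\delta>0$ there is $c>0$ such that, for all large $N$,*
$$\mathcal R_N\ \ge\ c\big(N^{-1}+N^{-6s/(2s+d)-\delta}\big).$$

**Remark 1.** For every $s<d/4$, raw data allow a strictly better exponent. Indeed, Theorem 3.1 below with $T=N$ gives the exponent $\min\{8s/(4s+d),\,6s/d\}$, which exceeds $6s/(2s+d)$.

Algorithm 1 summarizes the construction, whose ingredients are specified in Section 4. The levels $l$ have very different sampling rates. The count in a bucket therefore reveals its level, and hence its weight, without any label.

> **Algorithm 1: Single-table estimator**
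>
> **Input:** the two samples, a cell width $\epsilon$, and functions $u_{c,j}$.
>
> 1. For each sample, find its grid cell $c$ and its relative position $y\in[0,1]^d$ in that cell.
> 2. Send it to one bucket: to $(c,l)$ with probability $\Gamma^{-l}u_{c,j}(y)$ for $l\in I_j$, and otherwise to bucket $0$.
> 3. Increment the $X$ or $Y$ counter of that bucket.
>
> **Output:** the sum (1).

## 3 Online Divergence Estimation

When the horizon $N$ is known, each arrival changes one counter and one term of (1). When it is unknown, one can start a new table at each power of two and report the estimate from the last completed block. This preserves the rates of Theorem 2.1.

The ensemble of [1] passes every sample through several tables and adds the results. With $T$ tables an arrival costs $T$ counter updates. We now ask what this extra work buys.

**Definition (Additive ensemble).** Fix $A\ge1$. An *additive ensemble with $T$ tables* applies hash functions $H_1,\dots,H_T$ to every sample and its coin, and returns
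$$\widehat D=\sum_{t=1}^T\sum_i\psi_{t,i}(N_{t,i},M_{t,i}),\qquad \psi_{t,i}(0,0)=0,\quad|\psi_{t,i}|\le N^A .$$
The $H_t$ and $\psi_{t,i}$ are arbitrary and may be random, independently of the data. Let $\mathcal R_{N,T}$ be the minimax MSE of this class over $\mathcal P$.

Here the summands may depend on the bucket labels. Apart from its truncation at zero, the ensemble of [1] has this form.

**Theorem 3.1.** *Let $s\le d/4$, $g''(1)\ne0$ and $1\le T\le N$. Put*
$$r_{N,T}:=(TN^3)^{-2s/(2s+d)}+N^{-8s/(4s+d)} .$$
*For every $\delta>0$ there are $c,C>0$ such that, for all large $N$,*
$$cN^{-\delta}\,r_{N,T}\ \le\ \mathcal R_{N,T}\ \le\ CN^{\delta}\big(r_{N,T}+N^{-6s/d}\big).$$

**Remark 2.** The term $N^{-6s/d}$ is at most $r_{N,T}$ if $s\ge d/12$ or $T\le N^{6s/d}$, and then the exponents match. In particular, for every $s\le d/4$, an ensemble of $N^{o(1)}$ tables has the same optimal exponent as one table.

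## 4 Proofs

We prove Theorems 2.1 and 2.2 here and Theorem 3.1 in the appendices. Throughout, $N$ is large. Constants may depend on $d,s,g,C_L,C_U,C_H,A$ and $\delta$. They do not depend on $N$, $T$, the densities or, in the lower bounds, the estimator. The integer $J$ is a constant chosen anew in each argument.

### 4.1 The upper bound

Fix $0<\kappa\le1/8$, to be chosen later, and set
$$\epsilon=1/\lceil N^{(1-\kappa)/d}\rceil,\qquad k=N\epsilon^d\asymp N^\kappa .$$
Divide $\mathcal X$ into cells $c=x_c+\epsilon[0,1]^d$ and let $F_c(y)=(f_1,f_2)(x_c+\epsilon y)$. Write $\langle u,F\rangle=\int_{[0,1]^d}uF\in\mathbb R^2$.

A *design* consists of weights $w_1,\dots,w_n$ and functions $u_{c,j}:[0,1]^d\to[1/4,2]$, with $n$ independent of $N$. Put $\|w\|=\max_j|w_j|$. The *value* of the design is
$$\Lambda=\sum_c\epsilon^d\sum_{j=1}^nw_j\,\varphi(\langle u_{c,j},F_c\rangle).$$
We first show that one table estimates the value of any design. We then construct designs with $\Lambda$ close to $D$.

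**Lemma 4.1.** *Let $G\in C_c^\infty(\mathbb R^2)$, let $m$ range over a compact subset of $(0,\infty)^2$, and let $\lambda\ge1$. If $B_i\sim\mathrm{Bin}(N,\lambda m_i/N)$, $i=1,2$, are independent, then*
$$\mathbb E\,G(B_1/\lambda,B_2/\lambda)=G(m)+\sum_{a=1}^{J-1}\lambda^{-a}(\mathcal D_aG)(m)+O\big(\|G\|_{C^{2J}}(\lambda^{-J}+\lambda/N)\big).$$
*The $\mathcal D_a$ are linear differential operators that do not depend on $\lambda$, $N$ or $G$.*

**Proof.** The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$ is at most $p$ [17]. We may therefore take $B_i\sim\mathrm{Poi}(\lambda m_i)$. The $r$th central moment of $B_i/\lambda$ is then a polynomial in $m_i$ and $1/\lambda$, of size $O(\lambda^{-r/2})$. Expand $G$ about $m$ with a remainder of order $2J$, take expectations, and collect powers of $1/\lambda$. ∎

**Lemma 4.2.** *For every design there are a hash function with $O(\epsilon^{-d})$ buckets and a weight function $W$, not depending on the $u_{c,j}$, such that (1) satisfies*
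$$|\mathbb E\widehat D-\Lambda|=O(\|w\|k/N),\qquad \mathbb V[\widehat D]=O(\|w\|^2/N).$$

**Proof.** Let $J=\lceil1/\kappa\rceil$ and $\Gamma=200\,C_U/C_L$. Split the levels $1,\dots,nJ$ into groups $I_1,\dots,I_n$ of size $J$, and hash as in Algorithm 1. This is possible because $\sum_{l\ge1}2\Gamma^{-l}<1$.

For each $j$, solve the Vandermonde system
$$\sum_{l\in I_j}\gamma_l=1,\qquad\sum_{l\in I_j}\gamma_l\Gamma^{la}=0\quad(1\le a<J).\tag{2}$$
Let $\zeta$ be smooth, equal to one on $[C_L/8,4C_U]$, and supported in $[C_L/16,8C_U]$. Define
$$W(b)=\sum_j\sum_{l\in I_j}w_j\gamma_l\Gamma^l\,\zeta(\Gamma^lb/k),\qquad\psi(a,b)=W(b)\,b\,\widetilde g(a/b),$$
with $\psi=0$ outside $(0,\infty)^2$. The function $\psi(k\,\cdot)/k$ is smooth, has support in a fixed compact set, and has derivatives of each order bounded by $O(\|w\|)$.

Consider bucket $(c,l)$ with $l\in I_j$. Its counts are as in Lemma 4.1, with $\lambda=k\Gamma^{-l}$ and $m=\langle u_{c,j},F_c\rangle$. We have $m_2\in[C_L/4,2C_U]$ and $m_1/m_2\in[C_L/C_U,C_U/C_L]$. By the choice of $\Gamma$, only level $l$ contributes to $W(\lambda b)$ for $b$ near $m_2$. Thus $\psi(\lambda\,\cdot)/k$ equals $w_j\gamma_l\varphi$ near $m$.

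Lemma 4.1 shows that this bucket contributes
$$\epsilon^dw_j\gamma_l\Big[\varphi(m)+\sum_{a=1}^{J-1}k^{-a}\Gamma^{la}(\mathcal D_a\varphi)(m)\Big]+O(\epsilon^d\|w\|k/N)$$
to $\mathbb E\widehat D$. Summing over $l\in I_j$ removes the terms with $a\ge1$, by (2). Bucket $0$ contributes $O(\|w\|k/N)$, since $|\psi|=O(\|w\|k)$. This proves the bias bound.

The function $\psi$ is Lipschitz with constant $O(\|w\|)$. Changing one sample and its coin affects at most two buckets, so it changes $\widehat D$ by $O(\|w\|/N)$. The Efron–Stein inequality gives the variance bound. ∎

Let $p_c$ be the componentwise $L^2$ projection of $F_c$ onto polynomials of degree at most $q$. Taylor's theorem and the boundedness of this projection in the supremum norm give $\|F_c-p_c\|_\infty=O(\epsilon^s)$. The projection has a signed kernel, whereas a bucket can only average with nonnegative weights. The next lemma removes this obstacle.

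**Lemma 4.3.** *There are finitely many polynomials $\ell_\nu$ and $u_\nu$, independent of $N$ and $c$, with $1/2\le u_\nu\le3/2$ on $[0,1]^d$, such that for every fixed smooth $h$ on $(0,\infty)^2$,*
$$\sup_y\Big|h(p_c(y))-\sum_\nu\ell_\nu(y)\,h(\langle u_\nu,F_c\rangle)\Big|=O(1/N).$$

**Proof.** If $q=0$, take $\ell=u=1$. Otherwise let $1,\chi_1,\dots,\chi_r$ be an orthonormal basis of the polynomials of degree at most $q$, and write $\chi=(\chi_1,\dots,\chi_r)$. Since $\int\chi_i=0$, we have $\langle\chi_i,F_c\rangle=O(\epsilon)$. Hence, on bounded subsets of $\mathbb R^r$, the function
$$P(z):=h(\langle1+z\cdot\chi,F_c\rangle)$$
is within $O(\epsilon^{J})$ of a polynomial of degree less than $J$. Choose $J$ so that $\epsilon^J=O(1/N)$.

Take interpolation nodes $z_\nu$ for this polynomial space, close enough to zero that $|z_\nu\cdot\chi|\le1/2$. Let $\widetilde\ell_\nu$ be their Lagrange polynomials. Then $P(z)=\sum_\nu\widetilde\ell_\nu(z)P(z_\nu)+O(1/N)$ on bounded sets. Since $P(\chi(y))=h(p_c(y))$, we can take $u_\nu=1+z_\nu\cdot\chi$ and $\ell_\nu=\widetilde\ell_\nu\circ\chi$. ∎

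For $s\le d/4$ we must also recover the variation of the densities inside a cell.

**Lemma 4.4.** *Let $\epsilon/\eta$ be a positive integer with $R:=(\epsilon/\eta)^d\le N^2$. There is a random design, with deterministic weights and with functions independent across cells, such that*
$$\|w\|=O(Rk^2),\qquad|\mathbb E\Lambda-D|=O(\eta^{2s}+\epsilon^{3s}+1/N).$$

**Proof.** Fix a cell and drop its index. Since $\varphi$ is homogeneous of degree one, $\nabla\varphi(p)\cdot p=\varphi(p)$ and $\nabla^2\varphi(p)\,p=0$. Taylor's formula at $p$ therefore reads
$$\varphi(F)=\nabla\varphi(p)\cdot F+\tfrac12F^\top\nabla^2\varphi(p)F+O(\epsilon^{3s}).$$
Apply Lemma 4.3 to the entries of $\nabla\varphi$ and $\nabla^2\varphi$. With $m_\nu=\langle u_\nu,F\rangle$, we get
$$\int\varphi(F)=\sum_\nu\Big\{\nabla\varphi(m_\nu)\cdot\langle\ell_\nu,F\rangle+\frac12\int\ell_\nu\,F^\top\nabla^2\varphi(m_\nu)F\Big\}+O(\epsilon^{3s}+1/N).\tag{3}$$

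Divide $[0,1]^d$ into $R$ equal subcubes. Let $\Pi$ project onto the functions that are polynomials of degree at most $q+\max_\nu\deg\ell_\nu$ on each subcube. Rescaling a fixed polynomial basis gives an orthonormal basis $(\chi_i')$ of this space. Each $\chi_i'$ is supported on one subcube and is $O(\sqrt R)$. With independent uniform signs $\xi_i$, drawn separately for each cell, put
$$Z=R^{-1/2}\sum_i\xi_i\chi'_i .$$
Then $\|Z\|_\infty=O(1)$. For components $F^a,F^b$ of $F$,
$$R\,\mathbb E\big[\langle Z,F^a\rangle\langle\ell_\nu Z,F^b\rangle\big]=\langle\Pi F^a,\Pi(\ell_\nu F^b)\rangle=\int\ell_\nu F^aF^b+O(\eta^{2s}).$$
The last error is the inner product of the two projection residuals, each of norm $O(\eta^s)$.

Set $Z_\nu^\pm=(1\pm\ell_\nu)Z$. By polarization, the term in braces in (3) is within $O(\eta^{2s})$ of the expectation of
$$\frac{d}{dt}\varphi(\langle u_\nu+t\ell_\nu,F\rangle)\Big|_{t=0}+\frac R8\,\frac{d^2}{dt^2}\Big[\varphi(\langle u_\nu+tZ_\nu^+,F\rangle)-\varphi(\langle u_\nu+tZ_\nu^-,F\rangle)\Big]_{t=0}.\tag{4}$$

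Replace each derivative by the derivative of the interpolating polynomial at the nodes $t=0,1/k,\dots,J/k$. These difference formulas have coefficients of size $O(k)$ and $O(k^2)$ respectively, and the coefficients of each formula sum to zero. The resulting error in (4) is $O(Rk^{1-J})$, which is $O(1/N)$ for a large constant $J$. At these nodes the functions $u_\nu+t\ell_\nu$ and $u_\nu+tZ_\nu^\pm$ take values in $[1/4,2]$. They form the required design. ∎

**Proof of Theorem 2.1.** (i) Use the design $u_{c,\nu}=u_\nu$, $w_\nu=\int\ell_\nu$. Lemma 4.3 gives $\Lambda=\sum_c\epsilon^d\int\varphi(p_c)+O(1/N)$. Moreover,
$$\int\varphi(F_c)-\int\varphi(p_c)=\int\nabla\varphi(F_c)\cdot(F_c-p_c)+O(\epsilon^{2s}).$$
The function $\nabla\varphi(f_1,f_2)$ has bounded $s$-Hölder norm. Hence $\nabla\varphi(F_c)$ is within $O(\epsilon^s)$ of a polynomial of degree at most $q$, and $F_c-p_c$ is orthogonal to that polynomial. It follows that $|\Lambda-D|=O(\epsilon^{2s}+1/N)$. Choose $\kappa\le1-d/(4s)$, so that $\epsilon^{2s}\le N^{-1/2}$, and apply Lemma 4.2.

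(ii) Use the design of Lemma 4.4 and apply Lemma 4.2 conditionally on the signs. Independence across cells gives $\mathbb V[\Lambda]=O(\|w\|^2\epsilon^d)$. Therefore
$$\mathbb E(\widehat D-D)^2=O\big(\eta^{4s}+\epsilon^{6s}+R^2k^5/N\big),\qquad R=k\eta^{-d}/N.\tag{5}$$
Take $\eta\asymp N^{-3/(4s+2d)}$, which is $O(N^{-1/d})$ because $s\le d/4$. Then (5) is $O(k^7N^{-6s/(2s+d)})$. Choose $\kappa\le\delta/7$.

In both cases there are $O(N^{1-\kappa})$ buckets. Hashing a sample requires a bounded number of polynomial values and signs. Each sign is drawn when first needed and kept in a dictionary. The expected time is thus $O(N)$. ∎

### 4.2 The lower bound

We use the following form of the inequality of Babai, Nisan and Szegedy [16].

**Lemma 4.5.** *Let $S_0,\dots,S_J$ be independent. Let $\Omega,\Omega_0,\dots,\Omega_J$ be complex functions of them with modulus at most one, where $\Omega_i$ does not depend on $S_i$. Then*
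$$\Big|\mathbb E\,\Omega\prod_{i=0}^J\Omega_i\Big|^{2^{J+1}}\le\ \mathbb E\prod_{z\in\{0,1\}^{J+1}}\mathcal C^{|z|}\,\Omega(S_0^{z_0},\dots,S_J^{z_J}).$$
*Here $S_i^0,S_i^1$ are independent copies of $S_i$, $|z|=\sum_iz_i$, and $\mathcal C$ is complex conjugation.*

It follows from $J+1$ applications of the Cauchy–Schwarz inequality. The $i$th application duplicates $S_i$ and removes the factors that come from $\Omega_i$.

**The prior.** Fix $\delta\in(0,1)$ and let $J=\lceil2/\delta\rceil$. Choose $\beta\in C_c^\infty((0,1)^d)$ with $\int\beta=0$, $|\beta|\le1$ and $\beta=1$ on $Q=[1/4,1/2]^d$.

Divide $\mathcal X$ into $L$ equal cubes. Here $L$ is the least perfect $d$th power exceeding $C_1\log N$, and $C_1$ will be a large constant. Let $\beta_l$ and $Q_l$ be the rescaled copies of $\beta$ and $Q$ in the $l$th cube. Tile each $Q_l$ by small cubes of a common side
$$\eta\asymp N^{-(3+2\delta)/(4s+2d)}.$$
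Let $\beta_j'$ be the copy of $\beta$ in the $j$th small cube, normalized in $L^2$. For a small constant $c_0$, put
$$\alpha=c_0L^{-s/d},\qquad\rho=c_0\eta^s,\qquad\tau=\rho^2\eta^d\|\beta\|_2^2.$$

Draw independent uniform bits $e_l\in\{0,1\}$ and independent uniform signs $\sigma_j$ and $\theta_{il}$, for $1\le i\le J$ and $1\le l\le L$. Define
$$f_2=1+\alpha\sum_{i,l}\theta_{il}\beta_l,\qquad f_1=f_2+\Delta,\qquad\Delta=\sqrt\tau\sum_le_l\sum_{j\text{ in }Q_l}\sigma_j\beta_j'.\tag{6}$$
Then $|\Delta|\le\rho$ and $\int\Delta=0$. If $c_0$ is small, every such pair lies in $\mathcal P$ and takes values in $[1/2,2]$.

On $Q_l$ the density $f_2$ is constant. Expanding $g$ at one gives $D=D_0+O(\rho^3)$, where
$$D_0=\frac{g''(1)}2\int\frac{\Delta^2}{f_2}=\frac{c_1\rho^2}{L}\sum_{l=1}^Le_l\,h(\theta_{1l},\dots,\theta_{Jl}),\qquad h(t):=\frac1{1+\alpha\sum_it_i},\tag{7}$$
and $c_1\ne0$ is a constant. The full mixed difference of $h$ is
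$$h_*:=\sum_{t\in\{\pm1\}^J}t_1\cdots t_J\,h(t)=(-\alpha)^JJ!\int_{[-1,1]^J}h(t)^{J+1}dt,\qquad\text{so that }|h_*|\asymp\alpha^J.\tag{8}$$

**Splitting the sample.** Replace the two samples by Poisson processes with intensities $2Nf_1$ and $2Nf_2$. With probability $1-o(1)$ each has at least $N$ points. Deleting uniformly chosen points until $N$ of each kind remain can be simulated from the profile alone. Thus any hash-based estimator can be simulated from the Poisson profile, with total variation error $o(1)$.

Fix $H$ and all auxiliary randomness of this simulation. The estimator is now a function of the Poisson profile. All bounds below are uniform in what has been fixed.

Generate the processes as a union of $J+1$ groups.

* Group $0$ has $X$ intensity $2N(\tfrac12+\Delta)$ and $Y$ intensity $N$.
* For $1\le i\le J$, group $i$ has $X$ and $Y$ intensities both equal to $2N\big(\tfrac1{2J}+\alpha\sum_l\theta_{il}\beta_l\big)$.

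These intensities are nonnegative for small $c_0$. Let $S_0$ consist of $e$, $\sigma$ and the points and coins of group $0$. Let $S_i$ consist of $(\theta_{il})_l$ and the points and coins of group $i$. Then $S_0,\dots,S_J$ are independent.

Regard a bucket $b$ as a subset of $\mathcal X\times[0,1]$, with Lebesgue measure $\mu_b$. Call it *heavy* if $\mu_b\ge N^{-1-\delta}$ and *light* otherwise. There are $B\le N^{1+\delta}$ heavy buckets. Let $V$ list the $X$ and $Y$ counts of group $0$ in all heavy buckets, with their labels.

**Lemma 4.6.** *Let $\mathcal G=\{(\bar e,v):\mathbb P(e=\bar e\mid V=v)\le2\cdot2^{-L}\}$. Then $(e,V)\in\mathcal G$ with probability $1-o(1)$.*

**Proof.** Let $P_e$ be the law of $V$ given $e$, averaged over $\sigma$. The $Y$ counts are independent of the $X$ counts and of the parameters. Given $(e,\sigma)$, the $X$ counts are independent Poisson variables with means $N\mu_b+2N\int_b\Delta$. If $\Delta'$ is formed with the same $e$ and independent signs $\sigma'$, then
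$$1+\chi^2(P_e\|P_0)=\mathbb E\exp\Big(4N\sum_{b\text{ heavy}}\frac{\int_b\Delta\int_b\Delta'}{\mu_b}\Big)=\mathbb E\exp(\lambda\,\sigma^\top G\sigma'),\qquad\lambda=4N\tau .$$
Here $G$ is the Gram matrix of the projections of the active $\beta'_j$ onto the span of the indicators of the heavy buckets. The $\beta_j'$ are orthonormal, so $0\preceq G\preceq I$ and $\operatorname{rank}G\le B$.

Let $\xi$ be a standard Gaussian vector. Using $\cosh x\le \exp(x^2/2)$ twice,
$$\mathbb E\exp(\lambda\sigma^\top G\sigma')\le\mathbb E\exp(\lambda\sigma^\top G\xi)\le\mathbb E\exp(\lambda^2|G\xi|^2/2)\le(1-\lambda^2)^{-B/2}.$$
Since $\lambda\asymp N^{-1/2-\delta}$, this is $1+O(N^{-\delta})$, uniformly in $e$.

The law of $(e,V)$ is therefore within $o(1)$, in total variation, of the product of its marginals. Outside $\mathcal G$ the joint probability exceeds twice the product probability. Hence the probability of lying outside $\mathcal G$ is at most twice that total variation distance. ∎

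**Lemma 4.7.** *There are messages $\pi_0,\dots,\pi_J$ such that $\pi_i$ is a function of $(S_{i'})_{i'\ne i}$, and $\pi=(\pi_0,\dots,\pi_J)$ takes at most $N^{C_2}$ values, where $C_2$ depends only on $J$. With probability $1-o(1)$, the profile of the light buckets equals a fixed function of $\pi$.*

**Proof.** For $1\le a+a'\le J$, let $C_{a,a'}$ count the sets of $a$ points of type $X$ and $a'$ points of type $Y$ that lie in a single light bucket. There are $J+1$ groups, so each such set misses at least one group. Assign the set to the first group that it misses.

The number of sets assigned to group $i$ can be computed without $S_i$. Let $\pi_i$ list these numbers for all $(a,a')$, each capped at $N^{J+1}$. With probability $1-o(1)$ there are at most $5N$ points. Then no cap is reached, and $\pi$ determines every $C_{a,a'}$.

Given the densities, the total count in bucket $b$ is Poisson with mean at most $8N\mu_b$. The probability that some light bucket contains more than $J$ points is thus at most
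$$\sum_{b\text{ light}}(8N\mu_b)^{J+1}=O(N^{1-\delta J})=o(1).$$
If no light bucket does, then
$$C_{a,a'}=\sum_{1\le n+n'\le J}\binom na\binom{n'}{a'}\Phi^{\rm light}(n,n').$$
This system is triangular with unit diagonal, so it determines $\Phi^{\rm light}$. ∎

**Proof of Theorem 2.2.** The heavy counts are determined by $V,S_1,\dots,S_J$. By Lemma 4.7, with probability $1-o(1)$ we therefore have
$$\widehat D=\widetilde D(\pi,V,S_1,\dots,S_J)$$
for a fixed function $\widetilde D$. Let $\omega$ be the smallest positive number with $\exp(\mathrm i\omega c_1\rho^2h_*/L)=-1$. By (8),
$$1/\omega\asymp\rho^2L^{-1-sJ/d}.$$
We claim that
$$\mathbb E\exp\big(\mathrm i\omega(D_0-\widehat D)\big)=o(1).\tag{9}$$

Condition on $V=v$. The $S_i$ remain independent, since $V$ is a function of $S_0$. Put
$$\Omega=\mathbf 1_{\mathcal G}(e,v)\exp(\mathrm i\omega D_0).$$
For a possible value $\bar\pi$ of $\pi$, put $\Omega_i=\mathbf 1\{\pi_i=\bar\pi_i\}$ for $i\geq1$, and
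$$\Omega_0=\mathbf 1\{\pi_0=\bar\pi_0\}\exp\big(-\mathrm i\omega\widetilde D(\bar\pi,v,S_1,\dots,S_J)\big).$$
Each $\Omega_i$ is a function of the variables other than $S_i$, so Lemma 4.5 applies.

Consider the product on the right side of that lemma. It consists of $\mathbf 1_{\mathcal G}(e^0,v)\mathbf 1_{\mathcal G}(e^1,v)$ and, by (7), one phase factor for each $l$. The alternating sum in the $l$th phase vanishes unless $e_l^0\ne e_l^1$ and $\theta_{il}^0\neq\theta_{il}^1$ for all $i$. In that case it equals $\pm\omega c_1\rho^2h_*/L$, and the factor is $-1$.

Averaging over the signs $\theta$ gives $(1-2^{1-J})^{|e^0-e^1|}$, where $|e^0-e^1|$ is the Hamming distance. On $\mathcal G$ the conditional probabilities of $e^0$ and $e^1$ are at most $2\cdot2^{-L}$. The right side of Lemma 4.5 is therefore at most
$$4\cdot4^{-L}\sum_{e^0,e^1}(1-2^{1-J})^{|e^0-e^1|}=4(1-2^{-J})^L .$$
Sum over $\bar\pi$, average over $v$, and use Lemma 4.6. The modulus of the expectation in (9) is at most
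$$N^{C_2}\big[4(1-2^{-J})^L\big]^{2^{-J-1}}+o(1).$$
This tends to zero when $C_1$ is large, which proves (9).

By uniformity, (9) still holds after averaging over $H$ and the auxiliary randomness. Its integrand is bounded, so it also holds in the original experiment with $N$ samples. Since $|1-\exp(\mathrm ix)|\le|x|$,
$$\mathbb E|\widehat D-D|\ \ge\ \frac{1-o(1)}{\omega}-O(\rho^3)\ \ge\ c\,\eta^{2s}(\log N)^{-1-sJ/d}.$$
The maximal MSE is at least the square of this Bayes risk, and hence at least $cN^{-6s/(2s+d)-2\delta}$. As $\delta$ is arbitrary, this gives the second term of the theorem.

For the first term, take $f_2=1$ and $f_1=1+t\beta$. Since $g''(1)\ne0$, the derivative of $D$ in $t$ is nonzero at some small $t_0>0$. The values $t_0$ and $t_0+N^{-1/2}$ give sample laws at bounded KL distance and divergences that differ by order $N^{-1/2}$. Le Cam's two-point bound gives $\mathcal R_N\ge c/N$. ∎

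## 5 Discussion

Table 1 compares the results with earlier ones. An exponent $a$ means MSE $N^{-a+o(1)}$.

**Table 1.** Smoothness, accuracy and cost.

| Method | Smoothness for MSE $O(1/N)$ | Exponent for $s<d/4$ | Time |
|---|---|---|---|
| Raw-data benchmark [3, 4, 5] | $s\ge d/4$ | $\frac{8s}{4s+d}$ | method dependent |
| Hash ensemble, as reported in [1] | $d/2$ | not given | $O(N)$ |
| One unlabeled table (Theorems 2.1, 2.2) | $s>d/4$ | $\frac{6s}{2s+d}$, optimal | $O(N)$ |
| $T=N^t$ additive tables, $s\ge d/12$ (Theorem 3.1) | $s>d/4$ | $\min\{\frac{(6+2t)s}{2s+d},\frac{8s}{4s+d}\}$, optimal | $O(TN)$ |

For example, for Lipschitz densities in dimension $8$ the exponent is $3/5$ from one table and $2/3$ from raw data. An additive ensemble closes this gap with about $N^{1/3}$ tables, and not with polynomially fewer.

The proofs explain the gap. Near $f_1=f_2$ the divergence is approximately a multiple of $\int(f_1-f_2)^2/f_2$. Fine oscillations of the numerator are best detected by rare collisions in very small buckets. Those buckets hold too few points to supply the weight $1/f_2$. Only about $N$ buckets can be large enough to supply it, and they have to merge many small regions. The factor $1/f_2$ is essential to the lower bound, since the mixed difference (8) would vanish without it.

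The results have several limits.

* The upper bounds assume that the support is a known cube, whereas [1] aims at unknown supports. The lower bounds remain valid for any larger class.
* The constants in the construction are large. We claim no practical advantage at moderate $N$ and report no experiments.
* The lower bounds concern hash functions chosen independently of the data. Theorem 3.1 concerns additive ensembles and is not a running time bound for all algorithms.

## 6 Conclusion

The optimal MSE exponent for estimating a smooth f-divergence from unlabeled collision counts is $\min\{1,6s/(2s+d)\}$. Hashing loses nothing in rate when $s>d/4$ and loses a power of $N$ when $s<d/4$. It remains open to find the subpolynomial factors, including at $s=d/4$, to complete the ensemble tradeoff for $s<d/12$, and to treat unknown supports.

## References

[1] M. Noshad and A. O. Hero III, "Scalable hash-based estimation of divergence measures," *AISTATS*, 2018. arXiv:1801.00398.

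[2] P. J. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, vol. 50, 1988.

[3] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[4] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, 1996.

[5] A. Krishnamurthy, K. Kandasamy, B. Póczos and L. Wasserman, "Nonparametric estimation of Rényi divergence and friends," *ICML*, 2014.

[6] K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman and J. M. Robins, "Nonparametric von Mises estimators for entropies, divergences and mutual informations," *NIPS*, 2015.

[7] K. R. Moon, K. Sricharan, K. Greenewald and A. O. Hero III, "Ensemble estimation of information divergence," *Entropy*, v. 20, 2018. arXiv:1601.06884.

[8] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.*, vol. 51, 2023.

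[9] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412, 2026.

[10] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, vol. 40, 2011.

[11] N. Alon, Y. Matias and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. System Sci.*, vol. 58, 1999.

[12] J. Acharya, C. L. Canonne and H. Tyagi, "Inference under information constraints I: lower bounds from chi-square contraction," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[13] I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao, "Communication and memory efficient testing of discrete distributions," *COLT*, 2019.

[14] C. L. Canonne and J. Q. Yang, "Simpler distribution testing with little memory," arXiv:2311.01145, 2023.

[15] J. Håstad and M. Goldmann, "On the power of small-depth threshold circuits," *Comput. Complexity*, vol. 1, 1991.

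[16] L. Babai, N. Nisan and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. System Sci.*, vol. 45, 1992.

[17] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

## A. Proof of the Upper Bound in Theorem 3.1

In both appendices take
$$\eta\asymp\max\big\{N^{-2/(4s+d)},\ (TN^3)^{-1/(4s+2d)}\big\}.\tag{10}$$
Then $\eta^{4s}\asymp r_{N,T}$ and $\eta=O(N^{-1/d})$.

Use the design of Lemma 4.4, but give each pair $(j,l)$ with $1\le j\le n$ and $1\le l\le J=\lceil1/\kappa\rceil$ its own table. In that table, a sample in cell $c$ enters bucket $c$ with probability $\Gamma^{-l}u_{c,j}(y)$. Otherwise it enters a bucket whose summand is zero. The summand of bucket $c$ is
$$N^{-1}w_j\gamma_l\Gamma^l\,\zeta(\Gamma^lb/k)\,b\,\widetilde g(a/b),$$
where the $\gamma_l$ solve (2) on $\{1,\dots,J\}$. It is $O(Rk^3/N)=O(k^4)$, hence at most $N^A$. The proofs of Lemma 4.2 and (5) apply to this estimator. Its variance is $O(R^2k^5/N)$, and its bias is
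$$O\big(\eta^{2s}+\epsilon^{3s}+Rk^3/N\big).\tag{11}$$

Call this estimator $\widehat D_1$. We average $\lfloor T/(nJ)\rfloor$ copies with independent signs and coins on the same data. Independent coins are obtained from the digits of one coin. If $T<nJ$, we use Theorem 2.1 instead.

**Variance.** Let $\overline D=\mathbb E[\widehat D_1\mid X,Y]$. The variance of the average is at most
$$\mathbb V[\overline D]+O\big(R^2k^5/(NT)\big).$$
The part of $\overline D$ coming from the first derivatives in (4) has variance $O(k^2/N)$, by bounded differences.

For the second-derivative part, consider a cell in which no two sample points share a subcube. The values of $Z_\nu^\pm$ at those points are independent and have mean zero. After averaging over the signs, the points enter the bucket independently with probabilities $\Gamma^{-l}u_\nu(y)$, whatever the node $t$ is. The difference coefficients sum to zero, so this cell contributes exactly zero. Any other cell contributes $O(Rk^3/N)$.

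Resampling one point affects at most two cells. The probability that either contains two points in one subcube, before or after resampling, is $O(k^2/R)$. The Efron–Stein inequality now gives $\mathbb V[\overline D]=O(Rk^8/N)$.

**Bias.** For large $T$ the last term of (11) must be improved. It comes from replacing binomial counts by Poisson counts in the second-derivative part.

Fix $l$, and let $\Psi(m)$ be the exact expectation of $\psi_l(a,b):=k^{-1}\Gamma^l\zeta(\Gamma^lb/k)\,b\,\widetilde g(a/b)$ for independent binomial counts with means $k\Gamma^{-l}m$. Let $\Psi^{\rm P}(m)$ be the Poisson expectation. Second derivatives of $\Psi^{\rm P}$ are $(k\Gamma^{-l})^2$ times Poisson expectations of second differences of the bounded function $\psi_l$. The same holds for $\Psi$, up to a factor $1+O(1/N)$, with binomials having $N$, $N-1$ or $N-2$ trials. These laws are within $O(k/N)$ of the Poisson laws in total variation. Hence
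$$\nabla^2(\Psi-\Psi^{\rm P})=O(k^3/N).$$

The second-derivative formula annihilates affine functions. Its nodes are $O(1/k)$ and its coefficients are $O(k^2)$. In direction $y=\langle Z_\nu^\pm,F_c\rangle$, its value on $\Psi-\Psi^{\rm P}$ is therefore $O(|y|^2k^3/N)$. Bessel's inequality gives $\mathbb E|y|^2=O(1/R)$, which cancels the factor $R$ in (4).

The Poisson replacement thus costs $O(k^3/N)$ in this part, and $O(k^2/N)$ in the first-derivative part. The remaining error from Lemma 4.1 is $O(Rk^{2-J})$. We now increase the constant number of levels to $J=\lceil4/\kappa\rceil$, which changes none of the bounds above and makes this error $O(1/N)$. The bias becomes $O(\eta^{2s}+\epsilon^{3s}+k^3/N)$.

Combining these estimates and substituting $R=k\eta^{-d}/N$, the MSE is
$$O\Big(\eta^{4s}+\epsilon^{6s}+k^{10}\Big[\frac{\eta^{-d}}{N^2}+\frac{\eta^{-2d}}{TN^3}\Big]\Big).$$
By (10) this is $O\big(k^{10}(r_{N,T}+N^{-6s/d})\big)$. Take $\kappa\le\delta/10$. ∎

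## B. Proof of the Lower Bound in Theorem 3.1

Let $\mathcal E^2$ be the maximal MSE of an additive ensemble. Use $\beta,Q,\beta_j',\rho,\tau$ and $\Delta$ from Section 4.2, with $L=1$, $e_1=1$ and $\eta$ given by (10). There are $K\asymp\eta^{-d}$ small cubes, and $\tau K\asymp\rho^2$. Consider
$$f_2=1+a\beta,\qquad f_1=f_2+t\Delta,\qquad 0\le a\le c_0,\quad0\le t\le1 .$$
These pairs lie in $\mathcal P$, and
$$D=\frac{g''(1)\,\tau K}{2(1+a)}\,t^2+O(\rho^3).\tag{12}$$

Let $b$ range over the buckets of all tables, so that $\sum_b\mu_b=T$. Conditionally on the hash functions and summands, define
$$\Psi_b(p,p')=\mathbb E\,\psi_b\big(\mathrm{Bin}(N,p),\mathrm{Bin}(N,p')\big),\qquad v_b=\Big(\int_b\beta_j'\Big)_{j\le K},\qquad p_b=\int_bf_2,$$
and
$$G(a)=\sum_b\partial_1^2\Psi_b(p_b,p_b)\,v_bv_b^\top .$$
Bessel's inequality and $\int\beta_j'=0$ give $|v_b|^2\le\mu_b^*:=\min\{\mu_b,1-\mu_b\}$. We also have
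$$|\partial_1^i\partial_2^{i'}\Psi_b|\le N^A(2N)^{i+i'},\qquad|\partial_1^i\Psi_b|\le N^A\sqrt{i!}\,\Big(\frac N{p(1-p)}\Big)^{i/2}.\tag{13}$$
The first bound follows by writing derivatives as expected finite differences. For the second, differentiate the likelihood ratio of $N$ Bernoulli trials $i$ times. The result has second moment $(i!)^2\binom Ni(p(1-p))^{-i}$, and the Cauchy–Schwarz inequality applies.

**Small bias determines the trace.** The conditional mean of $\widehat D$ is
$$\sum_b\Psi_b\big(p_b+t\sqrt\tau\,\sigma\cdot v_b,\ p_b\big).$$
The first argument $p$ always satisfies $p(1-p)\asymp\mu_b^*$. Average over $\sigma$ and over the randomness of the ensemble. By (13) and Khintchine's inequality, for $i\geq2$ the $i$th derivative in $t$ of this average is
$$O\Big(N^A(N\tau)^{i/2}\sum_b\min\{1,N\mu_b\}\Big)=O\big(N^{A+2}(N\tau)^{i/2}\big).$$
Since $N\tau=O(N^{-2s/d})$, this is $O(N^{-3})$ for a large constant $i$.

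The averaged mean is therefore within $O(N^{-3})$ of its Taylor polynomial of bounded degree in $t$. The coefficient of $t^2$ is $\frac\tau2\mathbb E\operatorname{tr}G(a)$. The averaged mean is also within $\mathcal E$ of the average of (12). All norms on polynomials of bounded degree are equivalent, so
$$\Big|\mathbb E\operatorname{tr}G(a)-\frac{g''(1)K}{1+a}\Big|=O(K\mathcal E/\rho^2)+o(K).\tag{14}$$

**Small variance bounds the Frobenius norm.** Take $t=0$ and condition on the ensemble. Put
$$U_{jj'}=(1+a)^{-2}\sum_{n\ne n'}\beta_j'(X_n)\,\beta'_{j'}(X_{n'}).$$
Differentiating the likelihood in the directions $\beta_j'$ and $\beta_{j'}'$ shows that $G_{jj'}=\mathbb E[\widehat D\,U_{jj'}]$. The variable $U=\sum_{j,j'}G_{jj'}U_{jj'}$ has mean zero and variance at most $2N^2\|G\|_F^2$, and $\operatorname{Cov}(\widehat D,U)=\|G\|_F^2$. Applying the Cauchy–Schwarz inequality and averaging over the ensemble gives
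$$\mathbb E\|G(a)\|_F\le\sqrt2\,N\mathcal E.\tag{15}$$

**Light buckets can be eliminated.** Let $\mathcal A$ take the $J$th finite difference in $a$ at zero, with step $c_0/J$. Since $|dp_b/da|\le\mu_b$, (13) gives
$$|\mathcal A\,\partial_1^2\Psi_b(p_b,p_b)|=O\big(N^{A+2}(N\mu_b)^J\big).$$
The buckets with $\mu_b<N^{-1-\delta}$ thus contribute to $\mathcal AG$ a matrix of nuclear norm $O(N^{A+3-\delta J})$. This is $O(N^{-3})$ for a large constant $J$.

The other buckets contribute a matrix of rank at most $r=\min\{K,\,TN^{1+\delta}\}$. The trace of such a matrix is at most $\sqrt r$ times its Frobenius norm in absolute value. By (15),
$$|\mathbb E\operatorname{tr}\mathcal AG|=O(\sqrt r\,N\mathcal E+1).$$

On the other hand, $\mathcal A\,(1+a)^{-1}$ is a nonzero constant. By (14), either $\mathcal E\ge c\rho^2$ or $|\mathbb E\operatorname{tr}\mathcal AG|\ge cK$. Consequently
$$\mathcal E\ \ge\ c\min\Big\{\eta^{2s},\ \max\Big(\frac{\sqrt K}{N},\ \frac{K}{\sqrt{TN^{3+\delta}}}\Big)\Big\}\ \ge\ c'N^{-\delta/2}\eta^{2s},$$
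where the last step uses (10). Squaring completes the proof. ∎
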